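# Projective Scaling Trajectories as Radial Projections: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayer and Lagarias showed that the projective scaling trajectories of a linear program in Karmarkar's canonical form are the radial projections of the affine scaling trajectories of the associated homogeneous program. We give a short proof, valid for every objective function and every strictly positive feasible starting point. It works directly from the definitions and needs no explicit formula for the projective scaling vector field. With a suitable choice of time, the affine scaling curve exists for all time and its projection solves the projective scaling equation exactly. We also recover the correspondence between the iterates of the two algorithms when steps minimize Karmarkar's potential function. For this we assume that the objective function is positive on the relative interior of the feasible set, so that the potential function is defined there.

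## 1. Introduction

Karmarkar's linear programming algorithm [K] chooses its direction by moving the current point to the center of a simplex with a projective transformation. The affine scaling algorithm of Dikin [D], rediscovered in [B] and [VMF], uses a diagonal linear transformation instead. Each rule defines a vector field, and the orbits of these fields are called *P-trajectories* and *A-trajectories*, respectively. The main theorem of Bayer and Lagarias [BL, Theorem 6.1] says that radial projection carries the A-trajectories of a homogeneous linear program onto the P-trajectories of the corresponding canonical form program.

Our viewpoint is that the radial projection is already present in the definition of Karmarkar's vector field. The projective transformation is a diagonal scaling followed by radial projection. Its derivative at the center therefore annihilates the all-ones vector, and in scaled coordinates the two search directions differ only by a multiple of that vector.

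Several earlier works bear on this argument. Bayer and Lagarias themselves point out that the two fields differ by a radial vector, which they establish by computing both. Gonzaga [G] formulates Karmarkar's algorithm as a rescaled steepest descent method on the cone over the feasible set. Megiddo and Shub [MS] study the boundary behavior of both kinds of trajectories, and Monteiro [Mo] uses the homogeneous A-trajectories to analyze the convergence of P-trajectories. It is well known that Karmarkar's transformation is constant on rays; see for example [S, Section 4]. Changing time in order to pass between a differential equation and its projective version is also a classical device. It occurs, for instance, in Hofbauer's equivalence of the Lotka–Volterra and replicator equations [H]. The theorems below are due to Bayer and Lagarias, and our contribution is the shorter route to them.

Section 2 states the result and compares the proofs. Section 3 gives the definitions, and Section 4 proves the theorem. Section 5 treats the piecewise linear algorithms.

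## 2. Summary of results

### A. The main theorem

Let $\mathbf e=(1,\dots,1)^T$, let $\mathbf c\in\mathbb R^n$ be arbitrary, and let $A$ be an $m\times n$ matrix such that

$$A\mathbf e=\mathbf 0,\qquad AA^T\text{ is invertible}.\tag{2.1}$$

We allow $m=0$. The *canonical form* linear program is

$$\text{minimize }\langle\mathbf c,\mathbf y\rangle\quad\text{subject to}\quad A\mathbf y=\mathbf 0,\quad\langle\mathbf e,\mathbf y\rangle=n,\quad\mathbf y\ge\mathbf 0,\tag{2.2}$$

and the associated *homogeneous* program is

$$\text{minimize }\langle\mathbf c,\mathbf x\rangle\quad\text{subject to}\quad A\mathbf x=\mathbf 0,\quad\mathbf x\ge\mathbf 0.\tag{2.3}$$

The relative interiors of their feasible sets are

$$P=\{\mathbf y>\mathbf 0:A\mathbf y=\mathbf 0,\ \langle\mathbf e,\mathbf y\rangle=n\},\qquad K=\{\mathbf x>\mathbf 0:A\mathbf x=\mathbf 0\}.$$

For $\mathbf x>\mathbf 0$ put

$$r(\mathbf x)=\frac{\langle\mathbf e,\mathbf x\rangle}{n},\qquad R(\mathbf x)=\frac{\mathbf x}{r(\mathbf x)}.$$

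The *radial projection* $R$ maps $K$ onto $P$. Theorem 4.1 states that it maps each A-trajectory of (2.3) onto an entire P-trajectory of (2.2). No normalization of the objective function and no nondegeneracy is assumed.

### B. Comparison with the earlier proof

The shortest earlier proof known to us is the one in [BL]. Our comparison and numbering refer to its 1986 text. We have not checked the arguments in its journal version, or in [G], [MS] and [Mo], line by line.

That proof has three stages.

1. It differentiates the projective transformation to get a formula for the projective scaling field [BL, (4.23)].
2. It simplifies this formula by factoring a projection operator, collecting the radial terms, and finding their coefficient from a tangency condition [BL, Lemma 4.2].
3. It differentiates $n\mathbf x(t)/\langle\mathbf e,\mathbf x(t)\rangle$ and matches the result with the simplified formula, up to a positive factor.

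We need none of these computations. The maps differentiated in stages 1 and 3 are the same up to a diagonal scaling, so their derivatives can be identified without being evaluated. This common derivative annihilates the difference of the two scaled directions, so the coefficient in stage 2 is never needed. From stage 2 we keep only the observation that $\mathbf e$ satisfies the scaled constraints.

The proof also settles a point that the 1986 text leaves implicit. Matching velocities up to a positive factor shows that a projected trajectory is *contained in* a P-trajectory. Equality needs a further reason. For example, the planar field $(1,1+u_2^2)$ projects to the constant field $1$ on the $u_1$-axis, yet each of its orbits projects to an interval of length $\pi$. In our proof equality follows from the single estimate (4.3).

## 3. The scaling vector fields and their trajectories

We recall the definitions from [BL, Section 4]. Throughout, $X=\operatorname{diag}(\mathbf x)$ and $Y=\operatorname{diag}(\mathbf y)$. We write $\pi_V$ for orthogonal projection onto a subspace $V$, and $\|\cdot\|$ for the Euclidean norm.

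### A. The affine scaling field

Let $\mathbf x\in K$. The substitution $\mathbf z\mapsto X\mathbf z$ makes $\mathbf e$ the current point, $AX$ the constraint matrix and $X\mathbf c$ the cost vector. The affine scaling vector is the steepest descent direction in these coordinates, carried back by $X$:

$$\mathbf v_A(\mathbf x)=-X\mathbf p(\mathbf x),\qquad \mathbf p(\mathbf x)=\pi_{\ker AX}(X\mathbf c).\tag{3.1}$$

### B. The projective scaling field

Let $\mathbf y\in P$. Karmarkar's substitution is

$$\Psi_{\mathbf y}(\mathbf z)=\frac{nY\mathbf z}{\langle\mathbf e,Y\mathbf z\rangle}=R(Y\mathbf z),\tag{3.2}$$

which we regard as defined for all $\mathbf z>\mathbf 0$. The descent direction is now also required to preserve $\langle\mathbf e,\mathbf z\rangle$, and it is carried back by the derivative of $\Psi_{\mathbf y}$:

$$\mathbf v_P(\mathbf y)=-\Psi_{\mathbf y}'(\mathbf e)\,\mathbf q(\mathbf y),\qquad \mathbf q(\mathbf y)=\pi_{(\ker AY)\cap\,\mathbf e^\perp}(Y\mathbf c).\tag{3.3}$$

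This is the definition [BL, (4.21)–(4.22)].

### C. Trajectories

The rows of $AX$ are independent by (2.1). So are the rows of $AY$ together with $\mathbf e^T$, since $AY\mathbf e=\mathbf 0$. Hence both fields are smooth. They are tangent to $K$ and $P$ respectively, since $X$ maps $\ker AX$ into $\ker A$, and $\Psi_{\mathbf y}$ maps the positive vectors of $\ker AY$ into $P$.

The *trajectory* of a field $\mathbf v$ through a point is the image of the maximal solution of $d\mathbf x/dt=\mathbf v(\mathbf x)$ starting there. We write $T_A(\mathbf x_0)\subseteq K$ and $T_P(\mathbf y_0)\subseteq P$ for the trajectories of $\mathbf v_A$ and $\mathbf v_P$.

We use two textbook facts about a smooth vector field on an open subset of an affine space.

**(i)** Each initial point determines a unique maximal solution. If on bounded time intervals this solution stays in compact subsets of the domain, then it is defined on all of $\mathbb R$ [T, Chapter 2].

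**(ii)** Multiplying the field by a smooth positive function $\rho$ does not change its trajectories. Indeed, the new time $s=\int_0^t d\tau/\rho(\mathbf x(\tau))$ turns a solution for $\mathbf v$ into a solution for $\rho\mathbf v$. This gives one inclusion, and the same argument with $1/\rho$ gives the other.

## 4. Radial projection of A-trajectories

**Theorem 4.1.** (Bayer and Lagarias) *Suppose that $A$ satisfies (2.1). For every $\mathbf c\in\mathbb R^n$ and every $\mathbf x_0\in K$,*

$$R\big(T_A(\mathbf x_0)\big)=T_P\big(R(\mathbf x_0)\big).\tag{4.1}$$

**Proof.** By (ii), $T_A(\mathbf x_0)$ is traced by the maximal solution $\mathbf x(t)$ for the field $\mathbf v_A/r$ with $\mathbf x(0)=\mathbf x_0$. Put $\mathbf y(t)=R(\mathbf x(t))$. Since $X=r(\mathbf x)Y$, we have $\mathbf p(\mathbf x)=r(\mathbf x)\mathbf p(\mathbf y)$, so

$$\frac{d\mathbf x}{dt}=-X\mathbf p(\mathbf y).\tag{4.2}$$

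Therefore

$$\Big|\frac{d}{dt}\log x_i\Big|=|p_i(\mathbf y)|\le\|Y\mathbf c\|\le n\|\mathbf c\|.\tag{4.3}$$

On bounded time intervals each $x_i$ thus stays away from $0$ and $\infty$, and by (i) the solution $\mathbf x(t)$ exists for all real $t$.

Since $AY\mathbf e=A\mathbf y=\mathbf 0$, the vector $\mathbf e$ lies in $\ker AY$, so $\mathbf p(\mathbf y)-\mathbf q(\mathbf y)$ is a multiple of $\mathbf e$. Since $R$ is constant on rays,

$$R(X\mathbf z)=\Psi_{\mathbf y}(\mathbf z),\qquad \Psi_{\mathbf y}(\lambda\mathbf e)=\mathbf y\qquad(\mathbf z>\mathbf 0,\ \lambda>0).$$

Differentiating these identities at $\mathbf z=\mathbf e$ and $\lambda=1$ gives $R'(\mathbf x)X=\Psi_{\mathbf y}'(\mathbf e)$ and $\Psi_{\mathbf y}'(\mathbf e)\mathbf e=\mathbf 0$. Hence

$$\frac{d\mathbf y}{dt}=-R'(\mathbf x)X\,\mathbf p(\mathbf y)=-\Psi_{\mathbf y}'(\mathbf e)\,\mathbf p(\mathbf y)=-\Psi_{\mathbf y}'(\mathbf e)\,\mathbf q(\mathbf y)=\mathbf v_P(\mathbf y).\tag{4.4}$$

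This solution is defined on all of $\mathbb R$, so it is maximal, and its image is $T_P(R(\mathbf x_0))$. ■

Every P-trajectory arises in this way, because $R$ fixes the points of $P$. The proof shows in addition that the flows of $\mathbf v_A/r$ and $\mathbf v_P$ exist for all time, and that $R$ carries the first to the second with no change of parameter.

The explicit formula on which the earlier proof rests now follows as a consequence. The quotient rule gives $\Psi_{\mathbf y}'(\mathbf e)\mathbf w=Y\mathbf w-\frac1n\langle\mathbf y,\mathbf w\rangle\mathbf y$, so (4.4) yields

$$\mathbf v_P(\mathbf y)=\mathbf v_A(\mathbf y)+\beta\,\mathbf y,\qquad\beta=\frac1n\langle\mathbf y,\mathbf p(\mathbf y)\rangle.\tag{4.5}$$

This is [BL, (4.24)]. (The factor $1/n$ is missing where the formula is recopied in [BL, (4.31a)]. It is needed for tangency to $\langle\mathbf e,\mathbf y\rangle=n$.)

To illustrate the choice of time, take $n=2$, $m=0$, $\mathbf c=(-1,0)^T$ and $\mathbf x_0=\mathbf e$. The solution of $d\mathbf x/d\tau=\mathbf v_A(\mathbf x)$ and its projection are

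$$\mathbf x=\Big(\frac1{1-\tau},\,1\Big),\qquad\mathbf y=\Big(\frac{2}{2-\tau},\,\frac{2-2\tau}{2-\tau}\Big),\qquad-\infty<\tau<1.$$

Here $\mathbf x$ escapes to infinity at the finite time $\tau=1$. The time used in the proof is $t=\frac12(\tau-\log(1-\tau))$, which runs over all of $\mathbb R$. In this time $dy_1/dt=\frac12y_1^2y_2$, in agreement with (4.5).

## 5. Radial projection of affine scaling iterates

We finish with the discrete counterpart [BL, Theorem 7.1]. Assume that

$$\langle\mathbf c,\mathbf x\rangle>0\quad\text{for all }\mathbf x\in K.\tag{5.1}$$

This is exactly the condition for Karmarkar's potential function

$$g(\mathbf x)=n\log\langle\mathbf c,\mathbf x\rangle-\sum_{i=1}^n\log x_i$$

to be defined on $K$. It holds under Karmarkar's assumption that (2.2) has optimal value zero, unless every feasible point is optimal. Define

$$S_A(\mathbf x)=K\cap\{\mathbf x+\tau\mathbf v_A(\mathbf x):\tau\ge0\},\qquad S_P(\mathbf y)=P\cap\{\mathbf y+s\mathbf v_P(\mathbf y):s\ge0\}.$$

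The *homogeneous affine scaling algorithm* moves from $\mathbf x$ to a minimizer of $g$ on $S_A(\mathbf x)$. The *projective scaling algorithm* moves from $\mathbf y$ to a minimizer of $g$ on $S_P(\mathbf y)$. Both start at $\mathbf e$, and a sequence of interior iterates ends if the minimum is not attained.

**Theorem 5.1.** (Bayer and Lagarias) *Assume (2.1) and (5.1). The $k$-th homogeneous affine scaling iterate $\mathbf x^{(k)}$ exists if and only if the $k$-th projective scaling iterate $\mathbf y^{(k)}$ does, and then $\mathbf y^{(k)}=R(\mathbf x^{(k)})$.*

**Proof.** As in [BL], we compare the sets searched in one step. We claim that

$$R(S_A(\mathbf x))=S_P(\mathbf y)\qquad\text{when }\mathbf y=R(\mathbf x).\tag{5.2}$$

Since $\mathbf v_A(\mathbf x)=r(\mathbf x)^2\mathbf v_A(\mathbf y)$, we have $S_A(\mathbf x)=r(\mathbf x)S_A(\mathbf y)$. We may therefore take $\mathbf x=\mathbf y$, and evaluate all fields there. By (4.5),

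$$\mathbf y+\tau\mathbf v_A=(1-\beta\tau)\mathbf y+\tau\mathbf v_P.$$

If $\tau\ge0$ and this vector is positive, summing its coordinates gives $1-\beta\tau>0$, so its radial projection lies in $S_P(\mathbf y)$. Conversely,

$$\mathbf y+s\mathbf v_P=(1+\beta s)\mathbf y+s\mathbf v_A=Y\big((1+\beta s)\mathbf e-s\mathbf p\big).$$

If $s\ge0$ and this vector is positive, then, using $\mathbf e\in\ker AY$,

$$n(1+\beta s)>s\langle\mathbf e,\mathbf p\rangle=s\langle\mathbf e,Y\mathbf c\rangle=s\langle\mathbf c,\mathbf y\rangle\ge0.$$

Dividing the vector by $1+\beta s$ gives a point of $S_A(\mathbf y)$ that projects to it. This proves (5.2).

The function $g$ is constant on rays. By (5.2) it attains its minimum on $S_A(\mathbf x)$ exactly when it does so on $S_P(\mathbf y)$, and $R$ sends minimizers to minimizers.

Finally, $g$ has at most one minimizer on $S_P(\mathbf y)$. Indeed, the map $\mathbf z\mapsto\mathbf z/\langle\mathbf c,\mathbf z\rangle$ preserves $g$ and carries $S_P(\mathbf y)$ bijectively onto a convex set, on which $g$ equals the strictly convex function $-\sum\log z_i$. The theorem follows by induction on $k$. ■
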